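# How Much Noise Can the Loss Surface of a Binary Classifier Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sun, Li and Srikant proved that a wide enough shortcut of strictly convex neurons gives zero training error at every local minimum when the two classes lie exactly on different subspaces. We ask how far the samples may move off these subspaces, and we find the exact answer. For a ReLU smoothed by a light-tailed density, the critical signal-to-noise ratio is $K=\sup\tau/\inf\tau$, where $\tau$ is the Stein kernel of the density. This ratio equals one only for Gaussian smoothing. It is infinite for softplus, where arbitrarily weak independent noise can create chance-level local minima at every width. More generally, when $K>1$ and the data have an irrelevant feature, width removes the bad local minima if and only if the classes are linearly separable or are separated by ellipsoids with ratio at least $K$. We also determine the noise threshold of every non-polynomial analytic neuron with positive second derivative.

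## 1 Introduction

Neural networks are trained by local search, so it matters whether a local minimum of the loss can fit the training data poorly. The answer depends on the neuron, the architecture and the data. A guarantee that depends on the data should also survive some noise, and this paper is about that requirement.

In regression, wide shallow networks have no spurious valleys [2], and wide quadratic networks have no spurious local minima [3]. A regularized auxiliary neuron removes such minima for general networks [4, 5]. Without this modification, most nonlinear neurons can create them [6]. Ding, Li and Sun [7] showed that, for generic inputs with $n>d(d+3)/2$, some targets give suboptimal local minima in arbitrarily wide networks. Minima that persist as the width grows arise by splitting a neuron, and the outcome of a split is governed by the definiteness of one matrix [8, 9]. These works do not determine which class geometries allow that matrix to be definite.

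In classification, linear separability has long been known to exclude bad local minima for suitable architectures [10, 11]. Liang, Sun, Li and Srikant [1] found a second sufficient condition: the classes lie on two subspaces, neither containing the other, and the network has a wide shortcut of strictly convex neurons. Their leading example is softplus. They motivate the condition by the fact that images are *approximately* low-dimensional, but their proof uses directions in which one class vanishes exactly. For quadratic neurons they give a necessary and sufficient condition on the data, and for other neurons they leave this open. To our knowledge, the noise tolerance of their theorem has not been studied.

Our contributions are the following.

- We find the exact signal-to-noise ratio down to which wide shortcuts have no bad local minima. For a smoothed ReLU it is a number $K(\sigma)$ read off from the Stein kernel of the smoothing density.
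- Neurons that look alike behave in opposite ways. The Gaussian-smoothed ReLU tolerates any noise smaller than the signal. Softplus tolerates none, even when the noise is independent and isotropic and the network has a single layer.
- For data with an irrelevant feature, linear separability and a quantitative form of the subspace condition are the *only* reasons for a wide shortcut to work. For softplus on arbitrary open class regions, only linear separability remains. This answers the question of [1, Section 4.4] for these neurons and class regions.
- We extend the noise threshold to every non-polynomial neuron allowed in [1].

Section 2 fixes the notation, Section 3 states the main results, and Section 4 examines their conditions. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

**Network models.** For $x\in\mathbb R^d$ write $\tilde x=(x,1)$. Following [1], the network is
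$$f(x;\theta)=f_S(x;\theta_S)+f_D(x;\theta_D),\qquad f_S(x;\theta_S)=a_0+\sum_{j=1}^M a_j\,\sigma(u_j^\top\tilde x),$$
with $M\ge1$. The branch $f_D$ is any feedforward network with its own parameters, and its neurons may be arbitrary real functions. The choice $f_D\equiv0$ gives the *single layer network*. The shortcut of [1] has no hidden biases; Section 4.3 covers that model.

**Loss and error.** We use the polynomial hinge loss $\ell(t)=[\max\{1+t,0\}]^{p+1}$ with $p\ge2$. For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=\pm1$, put
$$\hat L_n(\theta)=\frac1n\sum_{i}\ell(-y_if(x_i;\theta)),\qquad \hat R_n(\theta)=\frac1n\sum_i\mathbb I\{y_i\ne\operatorname{sgn}f(x_i;\theta)\},$$
where $\operatorname{sgn}0=1$. A local minimum of $\hat L_n$ is **bad** if its training error $\hat R_n$ is positive.

**Data distribution.** The classes occupy nonempty open regions $\mathcal X_+,\mathcal X_-\subset\mathbb R^d$. A *labelled point* is a pair $(x,y)$ with $x\in\mathcal X_y$. The regions are *linearly separable* if some affine function is positive on $\mathcal X_+$ and negative on $\mathcal X_-$. We use two mutually exclusive properties of the regions.

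- They are **benign** if there is no bad local minimum for any dataset of labelled points, any $M\ge n-1$ and any $f_D$.
- They are **bad at every width** if the following holds for every distribution of labelled points that has a positive density on both regions. With probability $1-e^{-\Omega(n)}$ over $n$ independent samples, there is a network $f_D$ for which the loss has a bad local minimum for every $M\ge1$.

**Separation ratio.** Let $\mathcal Q$ be the set of nonnegative polynomials of degree at most two, that is, the functions $\tilde x^\top A\tilde x$ with $A\succeq0$. For nonempty sets $\mathcal A,\mathcal B$ define
$$\Gamma_0(\mathcal A,\mathcal B)=\sup\Big\{\inf_{\mathcal B}Q:\ Q\in\mathcal Q,\ Q\le1\text{ on }\mathcal A\Big\},\qquad \Gamma(\mathcal A,\mathcal B)=\min\{\Gamma_0(\mathcal A,\mathcal B),\Gamma_0(\mathcal B,\mathcal A)\}.$$
Then $1\le\Gamma\le\infty$. Geometrically, each class is enclosed in a possibly degenerate ellipsoid, and $\sqrt\Gamma$ measures how far these can be dilated before meeting the other class. We write $\Gamma(\mathcal D)$ for the ratio of the two classes of a dataset, with $\Gamma(\mathcal D)=\infty$ if one is empty.

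If $\mathcal A$ is open, the admissible $Q$ form a compact set, on which $\inf_{\mathcal B}Q$ is upper semicontinuous. In that case $\Gamma_0(\mathcal A,\mathcal B)$ is finite and attained.

## 3 Main Results

### 3.1 Conditions

**Assumption 1 (Neuron activation).** *The neuron is $\sigma(z)=\mathbb E\max\{z-T,0\}$, where $T$ has mean zero, a positive continuous density $\varphi$ and distribution function $\Phi$. With*
$$\tau(z)=\frac1{\varphi(z)}\int_z^\infty t\,\varphi(t)\,dt,$$
*we have $z^2\varphi(z)\to0$ and $\tau(z)/z^2\to0$ as $|z|\to\infty$.*

The positive function $\tau$ is the Stein kernel of $T$ [12]. It enters through the identities
$$\sigma'=\Phi,\qquad\sigma''=\varphi,\qquad\sigma(z)-z\sigma'(z)=\tau(z)\sigma''(z).\tag{1}$$
We define
$$K(\sigma)=\frac{\sup\tau}{\inf\tau}\in[1,\infty].$$
Gaussian $T$ gives $K=1$. Logistic $T$ gives softplus, with $K=\infty$ (Proposition 1). Rescaling $T$ does not change $K$, so $K$ is unrelated to how closely $\sigma$ approximates the ReLU.

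**Assumption 2 (Noisy subspace data).** *Let $d\ge3$ and $0<\varepsilon<\gamma$. The subspaces $U_+,U_-$ are spanned by two subsets of an orthonormal basis, neither subset containing the other, and*
$$\mathcal X_\pm=\{x:\ \operatorname{dist}(x,U_\pm)<\varepsilon,\ \operatorname{dist}(x,U_\mp)>\gamma\}.$$

The condition on the subspaces is Assumption 3 of [1]. We call $\gamma^2/\varepsilon^2$ the signal-to-noise ratio.

**Assumption 3 (Irrelevant feature).** *We have $d\ge2$ and $\mathcal X_\pm=B_\pm\times I$, where $B_\pm\subset\mathbb R^{d-1}$ are open and $I$ is an open interval.*

The sets $B_\pm$ are otherwise arbitrary, and $I$ may be arbitrarily short.

### 3.2 Main Results

We begin with a sufficient condition on a finite dataset.

**Theorem 1 (Well-separated data).** *Let Assumption 1 hold and let $M\ge n-1$. If $\Gamma(\mathcal D)>K(\sigma)$ or $\Gamma(\mathcal D)=\infty$, then for every $f_D$, all local minima of $\hat L_n$ have zero training error.*

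**Remark:** Exact subspace data have $\Gamma=\infty$, because $\operatorname{dist}(x,U_\pm)^2\in\mathcal Q$. This is why the choice of convex neuron is invisible in the subspace theorem of [1].

The next theorem shows that the constant $K(\sigma)$ is exact.

**Theorem 2 (Noisy subspace data).** *Let Assumptions 1 and 2 hold. The regions are benign if $\gamma^2/\varepsilon^2\ge K(\sigma)$, and bad at every width if $\gamma^2/\varepsilon^2<K(\sigma)$.*

The failure below the threshold does not need an adversarial branch $f_D$ or adversarial noise.

**Theorem 3 (Independent noise).** *Let Assumption 1 hold. Let $\xi\in\mathbb R^3$ be any bounded random vector with mean zero and covariance $\varepsilon^2I$, $\varepsilon>0$. Let $\gamma,\eta>0$, and suppose that $1+\gamma^2/\varepsilon^2<K(\sigma)$. Then there is a distribution of $(X,Y)$ with the following properties.*

1. *Positive samples lie on $\operatorname{span}(e_1,e_3)$ and negative samples on $\operatorname{span}(e_2,e_3)$, each at distance $\gamma$ from the other subspace.*
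2. *Take $n$ independent samples of $(X+\xi,Y)$, with $\xi$ independent of $(X,Y)$. With probability $1-e^{-\Omega(n)}$, for every $M\ge1$, the single layer network has a local minimum with training error at least $1/2-\eta$.*

**Remark:** (i) Before the noise is added, Theorem 1 excludes bad local minima for all $M\ge n-1$. (ii) For softplus, Theorem 3 applies to every $\varepsilon>0$. (iii) The clean distribution and the constant in $\Omega(n)$ depend on the noise. We do not claim that every clean distribution fails.

Finally, we leave the subspace model.

**Theorem 4 (Necessary and sufficient condition).** *Let Assumptions 1 and 3 hold, with $K(\sigma)>1$. The regions are benign if and only if*

1. *they are linearly separable, or*
2. *$\Gamma(\mathcal X_+,\mathcal X_-)\ge K(\sigma)$.*

*Otherwise they are bad at every width. In that case, for each $\eta>0$, there is also a distribution of labelled points with a density whose samples satisfy the conclusion of Theorem 3(2).*

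**Remark:** Condition 1 is the hypothesis of [1, Theorem 2], and condition 2 is a quantitative form of the hypothesis of [1, Theorem 1]. So in this setting there is no third mechanism. The case $K(\sigma)=1$ is settled in Proposition 3.

## 4 Discussions

### 4.1 Neuron Activations

We first compute $K(\sigma)$ for several smoothing densities.

**Proposition 1.** *The neurons below satisfy Assumption 1.*

1. *Softplus, $\sigma(z)=\log(1+e^z)$, has $(1+|z|)/4\le\tau(z)\le4(1+|z|)$, so $K=\infty$.*
2. *Gaussian $T$ gives $K=1$, and no other $T$ does.*
3. *The density $\varphi\propto e^{-|z|^\beta}$ with $\beta>0$ and $\beta\ne2$ gives $K=\infty$.*
4. *Every value of $K$ in $[1,\infty)$ is attained by an analytic neuron.*

**Remark:** For softplus, weak noise creates bad minima only at large weights. By part 1 and the proof of Theorem 1, at a bad local minimum all but at most $n-2$ neurons satisfy $\max_i|u_j^\top\tilde x_i|\ge\Gamma(\mathcal D)/16-1$.

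Now let $\sigma$ be any $C^2$ function with $\sigma''>0$. Define $K^*(\sigma)$ as the infimum of the numbers $k$ such that
$$1\le\frac{h(z)}{\sigma''(z)}-q(z)\le k\qquad\text{for all }z\in\mathbb R,\tag{2}$$
for some $h\in\operatorname{span}\{1,\sigma,\sigma',z\sigma'\}$ and some nonnegative polynomial $q$ of degree at most two. The infimum of the empty set is $\infty$.

**Proposition 2.** *Let $\sigma\in C^2$ with $\sigma''>0$.*

1. *If $\Gamma(\mathcal D)>K^*(\sigma)$ and $M\ge n-1$, there is no bad local minimum for any $f_D$.*
2. *If $\sigma$ is real analytic and not a polynomial, then under Assumption 2 the conclusion of Theorem 2 holds with $K^*$ in place of $K$.*

Under Assumption 1, (1) gives $K^*\le K$. The neurons $z^2$ and $e^z$ have $K^*=1$, with $h=\sigma''$. So does squareplus [13], $\sigma=(z+\sqrt{z^2+4})/2$, which satisfies $\sigma-z\sigma'=(z^2+4)\sigma''$.

| | Quadratic | Exponential | Gaussian-smoothed ReLU | Squareplus | Softplus |
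|---|---|---|---|---|---|
| Critical $\gamma^2/\varepsilon^2$ | 1 | 1 | 1 | 1 | $\infty$ |

*Table 1: Noise thresholds of five neurons, all of which satisfy the hypotheses of [1, Theorem 1].*

### 4.2 Datasets

At the two extreme values of $K$, no irrelevant feature is needed.

**Proposition 3.** *Let $\mathcal X_\pm\subset\mathbb R^d$ be any nonempty open sets.*

1. *Let Assumption 1 hold with $K(\sigma)=\infty$. The regions are benign if and only if they are linearly separable.*
2. *Let $K^*(\sigma)=1$. The regions are benign if and only if, for each label $y$, some nonconstant convex polynomial of degree at most two is $\le0$ on $\mathcal X_y$ and $\ge0$ on $\mathcal X_{-y}$.*

*In both cases, regions that are not benign are bad at every width.*

**Remark:** The minima in part 2 have zero hidden weights, as in [1, Proposition 11] and [7]. That construction needs a definite matrix $\sum_i\lambda_iy_ix_ix_i^\top$ with $\lambda_i\ge0$ and $\sum_i\lambda_iy_i\tilde x_i=0$, which is impossible when $\Gamma>1$. The counterexamples of Theorem 2 therefore satisfy the necessary condition of [1, Proposition 11], and show that it is not sufficient.

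### 4.3 Hidden Biases

Theorems 2 and 3 also hold for the bias-free shortcut of [1]. In the positive part, $\operatorname{dist}(x,U_\pm)^2$ is a quadratic form, so the proof of Theorem 1 applies with $x$ in place of $\tilde x$. In the negative parts, the neuron supplied by Lemma 6 has bias zero, and the proofs of Lemmas 3 and 4 apply with the biases frozen.

### 4.4 Open Problems

On exact subspaces, the width required in [1] falls below $n$ when the subspaces differ in many directions. We do not know whether this saving survives noise. We also have no exact condition when $1<K<\infty$ and there is no irrelevant feature, and no exact threshold for general polynomial neurons.

## 5 Conclusions

Strict convexity of the neuron is enough on exact subspaces, but it says nothing about nearby data. For a smoothed ReLU, the Stein kernel of the smoothing density determines exactly how much noise is tolerated. Gaussian smoothing tolerates the most and softplus tolerates none. How often gradient methods reach the bad minima found here is left for future work.

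## A Additional Results in Section 3

Given samples $(x_i,y_i)$ and weights $\lambda_i\ge0$, we write
$$G(u)=\sum_i\lambda_iy_i\,\sigma(u^\top\tilde x_i).$$
With $z=u^\top\tilde x$, we also write
$$V_u(x)=\big(1,\ \sigma(z),\ \sigma'(z)\tilde x\big),\qquad H_u(x)=\sigma''(z)\,\tilde x\tilde x^\top.$$
Thus $\sum_i\lambda_iy_iV_u(x_i)=\big(\sum_i\lambda_iy_i,\,G(u),\,\nabla G(u)\big)$ and $\sum_i\lambda_iy_iH_u(x_i)=\nabla^2G(u)$. Lemmas 1–4 use only $\sigma\in C^2$.

### A.1 A Necessary Condition

The following is a variant of [1, Lemma 1].

**Lemma 1.** *Let $\theta^*$ be a local minimum, and put $\lambda_i=\ell'(-y_if(x_i;\theta^*))$. Then $\sum_i\lambda_iy_i=0$, and $G(u_j)=0$ and $\nabla G(u_j)=0$ for every $j$. If $a_j=0$, then $G$ vanishes near $u_j$.*

**Proof:** The derivatives of $n\hat L_n$ in $a_0$, $a_j$ and $u_j$ are $-\sum_i\lambda_iy_i$, $-G(u_j)$ and $-a_j\nabla G(u_j)$. This settles the case $a_j\ne0$.

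If $a_j=0$, replace $u_j$ by any nearby $u$. The outputs do not change, and the new point lies in the open set on which $\theta^*$ is minimal. It is therefore a local minimum with the same $\lambda$, so $G(u)=0$. ∎

### A.2 Proof of Theorem 1

Suppose that $\theta^*$ is a bad local minimum, and define $\lambda$ as in Lemma 1. A misclassified sample has $\lambda_i>0$, so $\lambda\ne0$. Since $\sum_i\lambda_iy_i=0$, both classes are nonempty.

**Step 1: each neuron has an indefinite Hessian.** Fix $j$, and put $z_i=u_j^\top\tilde x_i$ and $H_j=\nabla^2G(u_j)$. By (1) and Lemma 1,
$$\sum_i\lambda_iy_i\,\varphi(z_i)\tau(z_i)=G(u_j)-u_j^\top\nabla G(u_j)=0.\tag{3}$$
The number $\kappa_j=\max_i\tau(z_i)/\min_i\tau(z_i)$ is finite and at most $K$, so $\kappa_j<\Gamma(\mathcal D)$. After scaling, some $Q=\tilde x^\top A\tilde x$ with $A\succeq0$ therefore satisfies $Q<\min_i\tau(z_i)$ on the negative samples and $Q>\max_i\tau(z_i)$ on the positive samples. By (3),
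$$\langle A,H_j\rangle=\sum_i\lambda_i\,\varphi(z_i)\,y_i\big[Q(x_i)-\tau(z_i)\big]>0.$$
So $H_j$ has a positive eigenvalue. Exchanging the classes shows that it has a negative one. In particular $a_j\neq0$, by Lemma 1. Hence there is $v_j$ with $a_jv_j^\top H_jv_j>0$.

**Step 2: the first-order effects cancel.** This step follows the idea of [1, Theorem 1]. Consider the $n$ vectors
$$r_0=(1,\dots,1),\qquad r_j=\big(a_j\sigma'(u_j^\top\tilde x_i)\,v_j^\top\tilde x_i\big)_{i=1}^n\quad(1\le j\le n-1).$$
By Lemma 1 they are all orthogonal to the nonzero vector $(\lambda_iy_i)_i$. So $\sum_jt_jr_j=0$ for some nonzero $t$, and $t_j\neq0$ for some $j\ge1$.

Move along the line $a_0+st_0$, $u_j+st_jv_j$. Every output has zero derivative at $s=0$. Hence the second derivative of $n\hat L_n$ at $s=0$ is
$$-\sum_{j=1}^{n-1}t_j^2\,a_jv_j^\top H_jv_j<0,$$
which contradicts local minimality. The argument needs only $n-1$ neurons with $\kappa_j<\Gamma(\mathcal D)$. ∎

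### A.3 Traps and Bad Local Minima

A finite set of labelled points is a **trap** if there are weights $\lambda_i\ge0$, not all zero, and a vector $u$ such that $\sum_i\lambda_iy_i=0$, $G(u)=0$, and $G$ does not change sign near $u$. The trap is **stable** if it remains a trap under all sufficiently small displacements of its points.

**Lemma 2.** *Let $V:\mathbb R^d\to\mathbb R^m$ be continuous, and let $H$ be a continuous map from $\mathbb R^d$ to symmetric matrices. Suppose that $(c,A)=(0,0)$ is the only pair with $A\succeq0$ such that*
$$y\big[c^\top V(x)+\langle A,H(x)\rangle\big]\le0\quad\text{at all labelled points.}$$
*Then there are finitely many labelled points and weights $\lambda_i>0$ such that*
$$\text{the }V(x_i)\text{ span }\mathbb R^m,\qquad\sum_i\lambda_iy_iV(x_i)=0,\qquad\sum_i\lambda_iy_iH(x_i)\succ0.\tag{4}$$
*After any sufficiently small displacement of the points, (4) holds with suitable positive weights.*

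**Proof:** Consider the convex cone generated by the vectors $y\,(V(x),H(x))$ and by the vectors $(0,-N)$ with $N\succeq0$. By hypothesis, no nonzero linear functional is nonpositive on this cone. So the cone is the whole space.

Write each of $(\pm e_1,0),\dots,(\pm e_m,0)$ and $(0,I)$ as a positive combination of generators. Adding these representations gives (4).

The matrix with columns $y_iV(x_i)$ has full row rank. So the orthogonal projection of $\lambda$ onto its kernel depends continuously on the points. This proves the last claim. ∎

A set satisfying (4) with $V=V_u$ and $H=H_u$ is called a **strict trap at $u$**. Then $G$ has a strict local minimum of value zero at $u$, so a strict trap is a stable trap.

The next two lemmas turn traps into local minima by placing all neurons at $u$, as in [8] and [1, Proposition 11]. Both use the following consequence of the convexity of $\ell$. If $\ell'(-y_if(x_i;\theta^*))=c\lambda_i$ for all $i$, with $c>0$, then
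$$n\hat L_n(\theta)-n\hat L_n(\theta^*)\ \ge\ -c\sum_i\lambda_iy_i\big[f(x_i;\theta)-f(x_i;\theta^*)\big].\tag{5}$$
Also, $\sum_i\lambda_iy_if_S(x_i;\theta_S)=\sum_ja_jG(u_j)$ whenever $\sum_i\lambda_iy_i=0$.

**Lemma 3.** *Regions that contain a stable trap are bad at every width.*

**Proof:** With probability $1-e^{-\Omega(n)}$, the inputs are distinct and the sample contains a point of the same label close to each point of the stable trap. The dataset is then a trap, with weight zero on the other samples. Say $G\ge0$ near $u$; otherwise reverse the signs of the $a_j$ below.

Let $\theta_S^*$ be given by $a_0=0$, $a_j=-1/M$ and $u_j=u$. Its output does not depend on $M$. Put $t_i=-1+(s\lambda_i)^{1/p}$, where $s>0$ is chosen so that $\sum_i\lambda_it_i=0$. Then $\ell'(t_i)=(p+1)s\lambda_i$. The numbers
$$\mu_i=-y_it_i-f_S(x_i;\theta_S^*)$$
satisfy $\sum_i\lambda_iy_i\mu_i=0$.

Choose $v^*$ such that the numbers $v^{*\top}\tilde x_i$ are distinct, and a step function $\psi$ equal to $\mu_i$ near $v^{*\top}\tilde x_i$. Let $f_D=\alpha_0+\alpha\,\psi(v^\top\tilde x)$, with all parameters trainable, and let $\theta_D^*=(0,1,v^*)$. Near $\theta_D^*$ we have $f_D(x_i)=\alpha_0+\alpha\mu_i$, so $\sum_i\lambda_iy_if_D(x_i)=0$.

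At $\theta^*$ we have $-y_if(x_i)=t_i$, so (5) applies. Near $\theta^*$ its right side equals $-c\sum_ja_jG(u_j)\ge0$. Thus $\theta^*$ is a local minimum.

If some $t_i>0$, sample $i$ is misclassified. Otherwise $t_i=0$ whenever $\lambda_i>0$. Then some negative sample has output zero and is misclassified. ∎

**Lemma 4.** *Let $\Lambda$ be a finite measure on a compact set $\mathcal C\subset\mathbb R^d\times\{\pm1\}$. Suppose that $\int yV_u\,d\Lambda=0$, that $\int yH_u\,d\Lambda$ is definite, and that $\sigma(u^\top\tilde x)$ is not constant on the support of $\Lambda$. Let $\eta>0$. Then there is a probability measure $\pi^\circ=\omega\Lambda$, where $\omega>0$ depends only on $(u^\top\tilde x,y)$, with the following property.*

*For every probability measure $\pi$ on $\mathcal C$ in some weak neighborhood of $\pi^\circ$, with probability $1-e^{-\Omega(n)}$ over $n$ samples from $\pi$, the single layer network has, for every $M\ge1$, a local minimum with training error at least $1/2-\eta$.*

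**Proof:** Say the matrix is positive definite; otherwise reverse the sign of $a$ below. Consider the one-neuron network with parameters $\vartheta=(a_0,a,u')$, and put $L_\pi(\vartheta)=\int\ell(-yf)\,d\pi$.

Let $\vartheta^\circ=(\delta,-\delta^2,u)$. For small $\delta>0$, its output $f^\circ$ satisfies $0<f^\circ<2\delta<1$ on $\mathcal C$. Put $\pi^\circ=c\Lambda/\ell'(-yf^\circ)$, where $c$ normalizes the mass. Since $\int y\,d\Lambda=0$, we have $\pi^\circ(y=-1)>1/2-\eta$ for small $\delta$.

The gradient of $L_{\pi^\circ}$ vanishes at $\vartheta^\circ$. Its second derivative in a direction $(\alpha_0,\alpha,v)$ is
$$\int\ell''(-yf^\circ)\big(\alpha_0+\alpha\sigma-\delta^2\sigma'\,v^\top\tilde x\big)^2d\pi^\circ+c\,\delta^2\,v^\top\Big(\int yH_u\,d\Lambda\Big)v,$$
where $\sigma$ and $\sigma'$ are evaluated at $u^\top\tilde x$. Both terms are nonnegative. The second is positive if $v\ne0$, and the first is positive if $v=0$ and $(\alpha_0,\alpha)\ne0$. So $\vartheta^\circ$ is a strict local minimum.

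Choose a small closed ball $\Theta$ about $\vartheta^\circ$, on which $a<0$ and $f>0$ on $\mathcal C$, such that $\pi=\pi^\circ$ satisfies
$$\min_{\partial\Theta}L_\pi>L_\pi(\vartheta^\circ),\qquad\int\ell'(-yf)\,yH_{u'}\,d\pi\succ0\ \text{ for all }\vartheta\in\Theta,\qquad\pi(y=-1)>\tfrac12-\eta.\tag{6}$$
The integrands are continuous on the compact set $\Theta\times\mathcal C$. So weak convergence of $\pi$ gives uniform convergence on $\Theta$, and (6) defines a weakly open set. Around each of its points, this set contains a neighborhood defined by finitely many bounded test functions. By Hoeffding's inequality, the empirical measure of any $\pi$ satisfying (6) also satisfies (6) with probability $1-e^{-\Omega(n)}$.

On this event, a minimizer $(a_0,a,u')$ of $\hat L_n$ over $\Theta$ is interior, hence critical. With $\lambda_i=\ell'(-y_if(x_i))$ we obtain
$$\sum_i\lambda_iy_i=0,\qquad G(u')=0,\qquad\nabla G(u')=0,\qquad\nabla^2G(u')\succ0.$$
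Replace the neuron by $M$ copies with output weights $a/M<0$. By (5) this is a local minimum. It predicts $+1$ on every sample, so its training error exceeds $1/2-\eta$. ∎

### A.4 Traps at Large Weights

Let Assumption 1 hold. Since $T$ has mean zero, $\tau\varphi\to0$ as $|z|\to\infty$, and $z(1-\Phi(z))\to0$ as $z\to+\infty$. Below, $B_\pm\subset\mathbb R^{d-1}$ are nonempty open sets.

**Lemma 5.** *Let $Q(s,z)$ be a nonnegative polynomial of degree at most two, and let $(Q,c_0,c_1)\ne0$. Suppose that*
$$y\Big\{\varphi(z)\big[Q(s,z)-c_1\tau(z)\big]+c_0\big[1-\Phi(z)\big]\Big\}\le0\qquad(y=\pm1,\ s\in B_y,\ z\in\mathbb R).$$
*Then $K(\sigma)\le\Gamma_0(B_+,B_-)<\infty$.*

**Proof:** Letting $z\to-\infty$ gives $yc_0\le0$ for both labels, so $c_0=0$. Now divide by $z^2\varphi(z)$ and let $z\to\infty$. Since $\tau=o(z^2)$, the coefficient of $z^2$ in $Q$ vanishes for the same reason. A nonnegative affine function of $z$ is constant, so $Q=Q(s)$. Hence
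$$\sup_{B_+}Q\ \le\ c_1\tau(z)\ \le\ \inf_{B_-}Q\qquad\text{for all }z.$$
If $Q=0$, then $c_1=0$, which is excluded. Since $B_+$ is open, $m=\sup_{B_+}Q$ is positive. Therefore $K\le\inf_{B_-}Q/m\le\Gamma_0(B_+,B_-)$, and the last quantity is finite by Section 2. ∎

**Lemma 6.** *Suppose that $B_\pm$ are not linearly separable and that $\Gamma_0(B_+,B_-)<K(\sigma)$. Let $I$ be an open interval containing $0$. Write $x=(s,t)$, and define $u_R$ by $u_R^\top\tilde x=Rt$. Then, for some $R>0$, the regions $B_\pm\times I$ contain a strict trap at $u_R$.*

**Proof:** Suppose not. By Lemma 2, for each $R$ there is a nonzero pair $(c,A)$ with $A\succeq0$ such that $g=c^\top V_{u_R}+\langle A,H_{u_R}\rangle$ satisfies $yg\le0$ at all labelled points.

Put $z=Rt$, and use $\sigma=z\Phi+\tau\varphi$ and $1=\Phi+(1-\Phi)$. An invertible linear change of coefficients gives
$$g=\varphi(z)\big[Q(s,z)-c_1\tau(z)\big]+c_0\big[1-\Phi(z)\big]+\Phi(z)F(s,z),\tag{7}$$
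where $Q\ge0$ has degree at most two and $F$ is affine. Normalize the coefficient vector of $(Q,F,c_0,c_1)$ to length one, and take a convergent subsequence as $R\to\infty$. Each $z$ lies in $RI$ for large $R$. So the limit is a function of the form (7), with nonzero coefficient vector, such that $yg\le0$ on $B_y\times\mathbb R$.

As $z\to+\infty$ we have $g-F\to0$. Since both labels occur, $F$ does not depend on $z$, and $yF(s)\le0$ on $B_y$. If $F$ were nonconstant, these inequalities would be strict on the open sets $B_y$, which would then be linearly separable. So $F$ is constant, and hence zero. Lemma 5 now gives $K\le\Gamma_0(B_+,B_-)$, a contradiction. ∎

### A.5 Proof of Theorem 2

Suppose that $\gamma^2/\varepsilon^2\ge K$. The polynomials $\operatorname{dist}(x,U_\pm)^2$ show that every finite dataset has $\Gamma(\mathcal D)>\gamma^2/\varepsilon^2$. So Theorem 1 applies.

Suppose that $\gamma^2/\varepsilon^2<K$. Order the basis so that $e_1\in U_+\cap U_-^\perp$ and $e_2\in U_-\cap U_+^\perp$. Choose $0<\varepsilon'<\varepsilon$ with $\gamma^2/\varepsilon'^2<K$. With $I=(-\delta,\delta)$, put
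$$B_+=\{|x^{(1)}|>\gamma,\ |x^{(2)}|<\varepsilon'\}\times I^{d-3},\qquad B_-=\{|x^{(1)}|<\varepsilon',\ |x^{(2)}|>\gamma\}\times I^{d-3}.\tag{8}$$
For small $\delta$ we have $B_\pm\times I\subset\mathcal X_\pm$. Both sets are symmetric about the origin, so they are not linearly separable.

Let $Q\in\mathcal Q$ with $Q\le1$ on $B_+$. By convexity and continuity, $Q(\pm\varepsilon'e_2)\le1$. Write $\frac12[Q(te_2)+Q(-te_2)]=\alpha t^2+\beta$, where $\beta\ge0$. Then
$$\inf_{B_-}Q\le\alpha\gamma^2+\beta\le\frac{\gamma^2}{\varepsilon'^2}\,(\alpha\varepsilon'^2+\beta)\le\frac{\gamma^2}{\varepsilon'^2}.$$
Thus
$$\Gamma_0(B_+,B_-)\le\gamma^2/\varepsilon'^2.\tag{9}$$
Lemma 6 gives a strict trap, and Lemma 3 finishes the proof. ∎

### A.6 Proof of Theorem 3

Put $\rho=\sqrt{1+\gamma^2/\varepsilon^2}$. Take the sets (8) with $d=3$ and with $(\rho,1)$ in place of $(\gamma,\varepsilon')$. By (9) and Lemma 6 there is a strict trap $(x_k,y_k)$ at some $u_R$, with weights $\lambda_k$. Put
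$$z_k=Rx_k^{(3)},\qquad C_\pm=\sum_{k:\,y_k=\pm1}\lambda_k\varphi(z_k).$$
By (4), the values $\sigma(z_k)$ are not all equal, and
$$\sum_k\lambda_ky_k\big(1,\ \sigma(z_k),\ \sigma'(z_k),\ z_k\sigma'(z_k)\big)=0,\qquad N:=\sum_k\lambda_ky_k\varphi(z_k)\begin{pmatrix}z_k^2&z_k\\z_k&1\end{pmatrix}\succ0.$$
The $(2,2)$ entry of the positive definite matrix in (4) gives $C_+>\rho^2C_-$.

Let $\zeta$ be a uniform random sign independent of $\xi$, and put
$$W_+=(\gamma\zeta+\xi_1,\ \xi_2),\qquad W_-=(\xi_1,\ \gamma\zeta+\xi_2).$$
Let $\Lambda=\sum_k\lambda_k\operatorname{Law}\big((W_{y_k},z_k),y_k\big)$, and define $u$ by $u^\top\tilde x=x^{(3)}$. Since $\mathbb EW_\pm=0$, we have $\int yV_u\,d\Lambda=0$, and $\int yH_u\,d\Lambda$ is block diagonal with blocks
$$\varepsilon^2\operatorname{diag}\big(\rho^2C_+-C_-,\ C_+-\rho^2C_-\big)\quad\text{and}\quad N.$$
Both blocks are positive definite.

Apply Lemma 4, with $\mathcal C$ large enough to contain all points within distance $1+\|\xi_3\|_\infty$ of the support of $\Lambda$. The resulting $\pi^\circ$ is the law of $((W_Y,Z),Y)$, where $(Z,Y)$ takes finitely many values and is independent of $(\zeta,\xi)$.

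Let $\upsilon$ be independent and uniform on $[0,1]$. For $b\ge1$ define
$$X=\begin{cases}\gamma\zeta e_1+(bZ+\upsilon)e_3,&Y=1,\\ \gamma\zeta e_2+(bZ+\upsilon)e_3,&Y=-1.\end{cases}$$
Property 1 holds. The term $\upsilon$ also ensures the full-rank Assumption 2 of [1].

Dividing the third input coordinate by $b$ only reparametrizes the hidden weights, so it preserves local minima and their errors. After this division, $X+\xi$ becomes $\big(W_Y,\ Z+(\upsilon+\xi_3)/b\big)$. Its joint law with $Y$ is supported in $\mathcal C$ and converges weakly to $\pi^\circ$ as $b\to\infty$. For large $b$, Lemma 4 gives property 2. ∎

### A.7 Proof of Theorem 4

**(a) Sufficiency.** Suppose that $y\,v^\top\tilde x>0$ at all labelled points. As in [1, Theorem 2], Lemma 1 gives
$$0=v^\top\nabla G(u_1)=\sum_i\lambda_i\,\Phi(u_1^\top\tilde x_i)\,y_iv^\top\tilde x_i$$
at a local minimum. So $\lambda=0$, and the training error is zero.

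Suppose instead that $\Gamma\ge K>1$, and fix a label $y$. Since $\Gamma_0$ is attained, some $Q\in\mathcal Q$ satisfies $Q\le1$ on $\mathcal X_y$ and $Q\ge K$ on $\mathcal X_{-y}$. A nonconstant convex polynomial has no local maximum, so $Q<1$ on $\mathcal X_y$. Every finite dataset therefore has $\Gamma(\mathcal D)>K$, and Theorem 1 applies.

**(b) Necessity.** Suppose that neither condition holds. The biases absorb translations, so we may assume $0\in I$.

If $\Gamma_0(\mathcal X_+,\mathcal X_-)<K$, then $\Gamma_0(B_+,B_-)<K$, and Lemma 6 gives a strict trap. Otherwise we exchange the labels and obtain (4) with a negative definite matrix, which is also a stable trap. Lemma 3 shows that the regions are bad at every width.

For the last claim, apply Lemma 4 to $\Lambda=\sum_i\lambda_i\delta_{(x_i,y_i)}$, with $\mathcal C$ a union of small closed balls of labelled points about the atoms. Then spread each atom of $\pi^\circ$ uniformly over a sufficiently small ball. ∎

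## B Additional Results in Section 4

### B.1 Proof of Proposition 1

(1) The logistic density is even and lies between $e^{-|z|}/4$ and $e^{-|z|}$. Also $\int_{|z|}^\infty te^{-t}dt=(1+|z|)e^{-|z|}$. These facts give both bounds.

(2) We have $(\tau\varphi)'=-z\varphi$ and $\tau\varphi\to0$ at infinity. So $\tau\equiv c$ is equivalent to $c\varphi'=-z\varphi$. This is Stein's characterization of the Gaussian [12].

(3) L'Hôpital's rule gives $\tau(z)\sim|z|^{2-\beta}/\beta$ as $|z|\to\infty$.

(4) For $k\ge1$, put $\tau(z)=(1+kz^2)/(1+z^2)$ and
$$\varphi(z)\propto\frac1{\tau(z)}\exp\Big(-\int_0^z\frac{t}{\tau(t)}\,dt\Big).$$
This density is even and analytic, has Gaussian tails, and satisfies $(\tau\varphi)'=-z\varphi$. So its Stein kernel is $\tau$, and $K=k$.

In each case the two limits in Assumption 1 follow from the formulas. ∎

### B.2 Proof of Proposition 2

**(1)** Choose $h$, $q$ and $k<\Gamma(\mathcal D)$ as in (2), and put $\rho=h/\sigma''-q$. In the notation of Section A.2, Lemma 1 gives $\sum_i\lambda_iy_ih(z_i)=0$. Choose $Q\in\mathcal Q$ with $Q<1$ on the negative samples and $Q>k$ on the positive samples. Let $A\succeq0$ be the matrix of $Q(x)+q(u_j^\top\tilde x)$. Then
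$$\langle A,H_j\rangle=\sum_i\lambda_i\,\sigma''(z_i)\,y_i\big[Q(x_i)-\rho(z_i)\big]>0.$$
The rest of Section A.2 is unchanged.

**(2)** The benign case follows from (1) as in Section A.5. Now let $\gamma^2/\varepsilon^2<K^*$, so that $K^*>1$.

**Claim.** *If $q\sigma''+(\alpha+\beta z)\sigma'+c_1\sigma+c_0\equiv0$, where $q\ge0$ has degree at most two, then $q,\alpha,\beta,c_0,c_1$ all vanish.*

If $m=\min q>0$, then (2) holds with $k=1$ for the pair $q\sigma''/m$ and $q/m-1$. This contradicts $K^*>1$. So $q=\kappa(z-z_0)^2$ with $\kappa\ge0$.

Write $\sigma=\sum_ks_k(z-z_0)^k$ near $z_0$. For $k\ge1$,
$$(\alpha+\beta z_0)(k+1)\,s_{k+1}+\big(\kappa k(k-1)+\beta k+c_1\big)s_k=0.$$
If $\kappa>0$, then either $s_k=0$ for all large $k$, or $|s_{k+1}/s_k|\to\infty$. The first makes $\sigma$ a polynomial and the second contradicts analyticity. Hence $\kappa=0$, and $z_0$ may be chosen freely.

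If $\beta\ne0$, the choice $z_0=-\alpha/\beta$ again makes $\sigma$ a polynomial. So $\beta=0$. If $\alpha\ne0$, differentiating gives $\sigma''=-(c_1/\alpha)\sigma'$, so $K^*=1$. Thus $\alpha=0$, and then $c_1=c_0=0$. This proves the claim.

Take the sets (8) with $\gamma^2/\varepsilon'^2<K^*$, and suppose that there is no strict trap at any $u_R$. The limiting argument of Lemma 6 gives a function
$$g=\sigma''(z)Q(s,z)+\sigma'(z)F(s,z)+c_1\sigma(z)+c_0,$$
with $Q\ge0$ of degree at most two, $F$ affine and $(Q,F,c_0,c_1)\neq0$, such that $yg\le0$ on $B_y\times\mathbb R$.

The sets $B_\pm$ are symmetric, so we may average over $\pm s$. The average of $g$ is $\sigma''(z)[s^\top As-\rho(z)]$, where $A\succeq0$ is the block of $Q$ in the variables $s$, and
$$\rho=h/\sigma''-q,\qquad q=Q(0,\cdot),\qquad h=-\sigma'F(0,\cdot)-c_1\sigma-c_0.$$
Hence
$$\sup_{B_+}s^\top As\ \le\ \rho(z)\ \le\ \inf_{B_-}s^\top As\qquad\text{for all }z.$$
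If $A\ne0$, dividing by the left side gives $K^*\le\Gamma_0(B_+,B_-)$, which contradicts (9).

So $A=0$ and $\rho\equiv0$. By the claim, $q$, $F(0,\cdot)$, $c_0$ and $c_1$ vanish. The positive semidefinite matrix of $Q$ now has zero diagonal, so $Q=0$. What remains is $g=\sigma'(z)\,v^\top s$, which is odd in $s$ and nonpositive on the symmetric open set $B_+$. Thus $v=0$, and all coefficients vanish, a contradiction.

A strict trap therefore exists, and Lemma 3 applies. ∎

### B.3 Proof of Proposition 3

**(1)** Linear separability suffices by Section A.7. Suppose that the regions are not linearly separable. Since they are open, no nonzero $v$ satisfies $y\,v^\top\tilde x\ge0$ at all labelled points. So finitely many vectors $y\tilde x$ positively span $\mathbb R^{d+1}$.

Positive spanning is an open condition, so we may assume that any $d+1$ of these vectors are linearly independent. Carathéodory's theorem then gives exactly $d+2$ labelled points with
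$$\sum_k\mu_ky_k\tilde x_k=0,\qquad\text{all }\mu_k>0.\tag{10}$$

*Case 1: one label occurs only once.* That point lies in the interior of the simplex spanned by the others. With $\lambda=\mu$, Jensen's inequality shows that $G$ never changes sign, and $G(0)=0$. This is a stable trap.

*Case 2: each label occurs at least twice.* Remove one point of each label, and let $t$ be a nonconstant affine function that vanishes at the other $d$ points. By (10) and linear independence, $t$ has the same nonzero sign at the two removed points. We take this sign to be positive.

Use affine coordinates $x=(s,t)$. The hyperplane $t=0$ meets both regions, so $\mathcal X_\pm\supset B_\pm\times I$ for some nonempty open sets $B_\pm$ and some open interval $I\ni0$. Now translate all $d+2$ points slightly in the $t$ direction. They remain labelled points satisfying (10), and all of them have $t>0$.

Suppose that there is no strict trap at any $u_R$. As in Lemma 6, for each $R$ we obtain a function (7) with $yg\le0$. This time write $Q$ in the variables $(s,z)$ but $F$ in the variables $(s,t)$. Then normalize the coefficients and pass to a limit as $R\to\infty$.

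At the translated points $z=Rt\to+\infty$, so the limit satisfies $y_kF(x_k)\le0$. By (10), $F$ vanishes at all $d+2$ points, and so $F=0$. Thus $(Q,c_0,c_1)\ne0$. Evaluating at $(s,z/R)$ and passing to the limit gives the hypothesis of Lemma 5. Hence $K<\infty$, a contradiction.

In both cases there is a stable trap, and Lemma 3 applies.

**(2)** Suppose that the polynomials exist. Each is strictly negative on its region $\mathcal X_y$, since it has no local maximum. On a finite dataset, adding a small positive multiple of $\|x\|^2$ preserves the two sign conditions and makes the polynomial bounded below. Adding a large constant then shows that $\Gamma(\mathcal D)>1$. So Proposition 2(1) applies.

Suppose that no such polynomial exists for one label, say $y=1$. Lemma 2 with $V=\tilde x$ and $H=xx^\top$ gives labelled points and weights with
$$\sum_i\lambda_iy_i\tilde x_i=0,\qquad\Sigma=\sum_i\lambda_iy_ix_ix_i^\top\succ0,$$
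and this persists under small displacements. For $u=(w,b)$, Taylor's theorem gives
$$G(u)=\tfrac12\sigma''(b)\,w^\top\Sigma w+o(\|w\|^2),$$
uniformly for $|b|\le1$. So $G(0)=0$ and $G\ge0$ near $0$. This is a stable trap, and Lemma 3 applies. ∎
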